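# THE PRICE OF A SUPERFLUOUS PRINCIPAL COMPONENT UNDER JEFFREYS' PRIOR WHEN THE AXES ARE UNKNOWN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Seghouane and Cichocki derived a criterion for the number of principal components by integrating the variances of a Gaussian model against Jeffreys' prior, with the principal axes held fixed. For $N$ observations it charges $\ln N$ per component in every dimension $d$. In this paper the axes are also integrated out, exactly, against the uniform distribution. We assume Gaussian data, $\limsup d/N<1$, and a fixed number $q<d/2$ of true components with fixed strengths above the detection threshold. A fixed number $r$ of superfluous components then costs $r\ln(N/d)+O_P(1)$, so ignorance of the axes lowers the penalty. The posterior mode over all $d$ orders is consistent if and only if $d/N\to0$. When $d\to\infty$ and $d/N\to\gamma$, the limit law of the Bayes factors is obtained. For $\gamma>0$ the whole posterior converges to an explicit random distribution that does not depend on the strengths.

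## 1. INTRODUCTION

Principal component analysis (PCA) splits a data set into a few directions of large variance and a remainder treated as noise. Its probabilistic formulation [1] turns the choice of the number of directions into a comparison of models. A Bayesian comparison guards against overfitting through the price of a superfluous component, by which we mean minus twice the logarithm of the posterior odds in its favour.

Very different prices have been proposed. Seghouane and Cichocki [2] work in coordinates where the covariance is diagonal. They integrate the variances in closed form and obtain the criterion ICPPA, whose price is $\ln N$. Minka [3] integrates over the axes by Laplace's method. The associated Bayesian information criterion (BIC) charges $(d-q)\ln N$ for component $q+1$, and corrections for large $d$ are proposed in [4]. Drton, McCormack and Windisch [5] point out that Laplace's method is invalid for overfitted models. For fixed $d$ and a smooth positive prior on the loading matrix, they prove that the price is $\frac12(d-q)\ln N$. They also study the resulting criterion for growing $d$, but their expansion of the evidence is for fixed $d$.

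The closed form in [2] depends on a basis that the observer does not know. What happens when it is averaged over all bases? One might expect the axes to add a penalty proportional to $d$. We show that they subtract $\ln d$.

The closest earlier result is that of Onatski, Moreira and Hallin [6]. They find the limiting likelihood ratio of pure noise against a fixed number of weak positive spikes, uniformly on compact sets below the detection threshold, when $d/N\to\gamma>0$. The process $\Lambda$ below is theirs. We show that it also governs the problem in the presence of true components of unknown strength, and when $d/N\to0$. We then control the integral over all strengths and all orders up to $d-1$.

Section 2 reviews the evidence and the results we use. Section 3 states and proves the limit theorem. Section 4 gives a numerical example, and section 5 concludes.

## 2. REVIEW OF THE EVIDENCE AND OF WISHART SPECTRA

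### 2.1 Description of the evidence

Let $D=(\mathbf t_1,\dots,\mathbf t_N)$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^d$. (An unknown mean with a flat prior only replaces $N$ by $N-1$.) Let $S=N^{-1}\sum\mathbf t_i\mathbf t_i^T$ have eigenvalues $\ell_1\ge\dots\ge\ell_d$, and put $c=d/N$.

The model of order $k\in\{0,\dots,d-1\}$ is
$$\Sigma=U\,\mathrm{diag}(\sigma_1^2,\dots,\sigma_k^2,\sigma_d^2,\dots,\sigma_d^2)\,U^T,$$
with $U$ orthogonal. As in [2], the orders are equally likely and each of the $k+1$ scales has prior $d\sigma/\sigma$ on $(0,\infty)$. For given $U$, put $v_i=(U^TSU)_{ii}$. Up to a factor free of $k$, the evidence is [2, eq. (10)]
$$F_k(U)=\frac{\Gamma(\frac N2)^k\,\Gamma(\frac{N(d-k)}2)}{2^{k+1}}\prod_{i\le k}\Big(\frac{Nv_i}2\Big)^{-N/2}\Big(\frac N2\sum_{i>k}v_i\Big)^{-N(d-k)/2}.$$
We study
$$p(k|D)\propto\int F_k(U)\,dU,\tag{1}$$
where $dU$ is the Haar probability measure.

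The true covariance has eigenvalues proportional to $(\lambda_1,\dots,\lambda_q,1,\dots,1)$. The number $q\ge0$ and the strengths $\lambda_1\ge\dots\ge\lambda_q>1$ are fixed, and ties are allowed. Conditions on $\lambda_q$ are void when $q=0$.

### 2.2 Description of the Wishart spectrum

Let $X$ be a $d\times N$ standard Gaussian matrix, with $c\le\gamma_0<1$. Let $W=XX^T/N$ have eigenvalues $\kappa_1\ge\dots\ge\kappa_d$. Define
$$x(z)=(1+\sqrt c\,z)(1+\sqrt c/z),\qquad y(x)=(x-1-c)/\sqrt c,$$
so that $y(x(z))=z+1/z$. Let $T_j$ be the polynomial with $T_j(z+1/z)=z^j+z^{-j}$. The letters $C,\delta$ denote positive constants that may change from line to line, and inequalities are meant for large $N$. We use four known facts.

**(F1)** The events $\sqrt{\kappa_1}>1+\sqrt c+t$ and $\sqrt{\kappa_d}<1-\sqrt c-t$ each have probability at most $e^{-Nt^2/2}$ [7]. For $t\le1$ and $N-d\ge4$, the event $\sqrt{\kappa_d}\le t(N-d+1)/(eN)$ has probability at most $t^{N-d+1}$ [8, Prop. 10.4]. Hence $\omega=\ln(\kappa_1/\kappa_d)$ satisfies
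$$P(\omega>C\sqrt c+t)\le Ce^{-\delta N\min(t,t^2)},\qquad (E\omega^p)^{1/p}\le C\sqrt c\quad(1\le p\le2d).\tag{2}$$

**(F2)** If $d\to\infty$ and $c\to\gamma$, the measure with masses $\kappa_i/d$ at the points $y(\kappa_i)$ converges in probability to the semicircle law $\mathrm{sc}$ on $[-2,2]$ [9][10]. This law satisfies $\int(z+1/z-t)^{-1}\mathrm{sc}(dt)=1/z$ for $|z|>1$, and $\int T_j'\,d\mathrm{sc}=0$ for $j\ge2$.

**(F3)** In the same limit, there are deterministic $\beta_j=\beta_{j,N}$ such that the variables $(\mathrm{tr}\,T_j(y(W))-\beta_j)/\sqrt{2j}$, $j\ge1$, converge jointly to independent standard Gaussians. The first may be taken to be $(\mathrm{tr}\,W-d)/\sqrt{2c}$. See [11] for $\gamma>0$ and [12, Thm. 1.1] for $\gamma=0$. The latter is stated for $y(W)+\sqrt c\,I$, a shift that changes the coefficients of the polynomials by $o(1)$.

**(F4)** If $f$ is convex and square integrable, then $P(f(X)<Ef-t\sqrt{\mathrm{Var}f})\le e^{-\delta t^2}$ for $t>1$, with $\delta$ an absolute constant [13].

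## 3. BAYESIAN ESTIMATION WITH UNKNOWN AXES

### 3.1 The limit of the posterior

Put $\tau_i=\ln(\sigma_i^2/\sigma_d^2)$ and $\Delta_\tau=\mathrm{diag}(e^{\tau_1},\dots,e^{\tau_k},1,\dots,1)$. Let $P_\tau$ be the law of the data with covariance $\Delta_\tau$. Let $\mathcal F$ be the $\sigma$-field generated by the ratios $\ell_i/\ell_j$. On $\mathcal F$ the true law is $P_{a^0}$, where $a^0_i=\ln\lambda_i$, and $E$ refers to this law unless stated otherwise.

Integrating the likelihood against $dU\,d\sigma_d/\sigma_d$ gives the density of the normalized eigenvalues, up to a factor free of $k$ and $\tau$ (compare [6, eq. (2)]). Let $L_\tau$ be the density of $P_\tau$ with respect to $P_{a^0}$ on $\mathcal F$. Then (1) becomes
$$p(k|D)\propto I_k=2^{-k}\int_{\mathbb R^k}L_\tau\,d\tau .$$
For $G\in\mathcal F$ and measurable $B\subset\mathbb R^k$, Fubini's theorem gives
$$E\Big[1_G\int_BL_\tau\,d\tau\Big]=\int_BP_\tau(G)\,d\tau.\tag{3}$$

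Write $e^{\tau_i}=1+\sqrt c\,h_i$. The undetectable range is $|h_i|<1$. On it the prior $d\tau_i/2$ equals $\rho_c\,\nu_c(dh_i)$, where
$$\rho_c=\operatorname{artanh}\sqrt c$$
and $\nu_c$ is the probability on $(-1,1)$ with density proportional to $1/(1+\sqrt c\,h)$.

Let $\xi_1,\xi_2,\dots$ be independent standard Gaussians. For $h\in(-1,1)^r$ define
$$\mu_j=\frac1{\sqrt{2j}}\sum_{i=1}^rh_i^j,\qquad\Lambda(h)=\exp\sum_{j\ge2}\Big(\mu_j\xi_j-\frac{\mu_j^2}2\Big),\qquad Z_r=\int\Lambda\,d\nu_\gamma^{\otimes r},$$
with $Z_0=1$. Each $Z_r$ is positive and has mean one.

**Theorem:** *Let $d\to\infty$, $c\to\gamma\in[0,1)$ and $\lambda_q>1+\sqrt\gamma$.*

*(i) Jointly for any finite set of values $r\ge0$,*
$$\rho_c^{-r}\,\frac{p(q+r|D)}{p(q|D)}\ \Rightarrow\ \binom{q+r}{r}Z_r .$$

*(ii) If $\gamma=0$, then $\sqrt{N/d}\,\big(1-p(q|D)\big)\Rightarrow(q+1)Z_1$.*

*(iii) If $\gamma>0$, the weights $\pi_r=\binom{q+r}r\rho_\gamma^rZ_r$ are almost surely summable. The posterior mass of $\{k<q\}$ tends to zero in probability, and $(p(q+r|D))_{r\ge0}$ converges in distribution in $\ell^1$ to $(\pi_r/\sum_j\pi_j)_{r\ge0}$.*

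**Corollary:** *Let $d=d_N$ satisfy $2q<d\le\gamma_0N$, with $\gamma_0<1$ and $\lambda_q>1+\sqrt{\gamma_0}$. For each fixed $r$ with $q+r<d$,*
$$-2\ln\frac{p(q+r|D)}{p(q|D)}=r\ln\frac Nd+O_P(1).$$
*The posterior mode equals $q$ with probability tending to one if and only if $d/N\to0$.*

The proofs rest on three lemmas, in which the assumptions of the theorem are in force.

### 3.2 Location of the sample eigenvalues

We realize every $P_\tau$ by $S=\Delta_\tau^{1/2}W\Delta_\tau^{1/2}$. Let $\theta_1\ge\dots\ge\theta_d$ be the ordered logarithms of the diagonal entries of $\Delta_\tau$. The minimax principle gives
$$\ln\kappa_d\le\ln\ell_i-\theta_i\le\ln\kappa_1.\tag{4}$$
Put $s=(d-q)^{-1}\sum_{i>q}\ell_i$.

For fixed $k$ and $\gamma>0$, the outlier locations and mean shifts in the next lemma are known [14][15]. We prove the uniform version needed here by the usual Schur complement method.

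**Lemma 1:** *Fix $\epsilon>0$. Let $1\le k\le\ln d$, and let $\tau_1\ge\dots\ge\tau_k$ lie in a fixed bounded interval. The following hold under $P_\tau$, with (a) and (b) uniform in $k$ and $\tau$.*

*(a) If $h_i\ge1+\epsilon$, then $\ell_i=x(h_i)+O_P(k/\sqrt N)$. Otherwise $\ell_i\le x(1+2\epsilon)$ with probability tending to one. Likewise, if $h_k\le-1-\epsilon$, then $\ell_d=x(h_k)+O_P(k/\sqrt N)$. Otherwise $\ell_d\ge x(-1-2\epsilon)$ with probability tending to one.*

*(b) If $|\theta_i|\le C\sqrt c$ for all $i>q$, then $s=1+O_P(k\sqrt c/d)$.*

*(c) Let $k$ be fixed. Suppose that $h_1,\dots,h_{k_0}$ have limits in $(1,\infty]$ and the other $h_i$ have limits in $(-1,1)$. Then for $j\ge1$,*
$$\sum_{i>k_0}T_j(y(\ell_i))=\mathrm{tr}\,T_j(y(W))+\sum_{k_0<i\le k}h_i^j-\sum_{i\le k_0}h_i^{-j}+o_P(1).$$

**Proof:** By (F1), the event $\Omega=\{\max_i|y(\kappa_i)|\le2+d^{-1/4}\}$ has probability tending to one. On $\Omega$, every principal submatrix $W'=X'X'^T/N$ satisfies the same spectral bound.

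Take a complex $z$ with $|z|\ge1+\epsilon/2$ and $x=x(z)$ bounded. The spectral bound puts $x$ at distance at least $\delta\sqrt c$ from the eigenvalues of $W'$. Hence
$$Q'=I_N+N^{-1}X'^T(x-W')^{-1}X'$$
has squared Frobenius norm at most $N+Cd/c\le CN$. Let $X''$ consist of the remaining rows of $X$. Conditionally on such an $X'$, each entry of $N^{-1}X''Q'X''^T-N^{-1}(\mathrm{tr}\,Q')I$ has mean square at most $C/N$.

For $W'=W$, the normalized trace $N^{-1}\mathrm{tr}\,Q'$ equals
$$\phi=1+\frac1N\sum_i\frac{\kappa_i}{x-\kappa_i}.$$
On the spectral interval, $\kappa/(x-\kappa)$ has supremum and total variation $O(c^{-1/2})$. By interlacing, deleting a row changes the normalized trace by $O((Nd)^{-1/2})$.

Let $W_0$ be the lower right block of $W$ of order $d-k$, and let $\Xi(z)$ be the Schur complement of $W_0-x$ in $S-x$. Taking $W'=W_0$ above gives
$$\Xi(z)=\mathrm{diag}(e^{\tau_i}\phi-x)+O_P(k/\sqrt N).$$

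To evaluate $\phi$, delete single rows of $X$ instead. This gives $1/[(x-W)^{-1}]_{ii}=x-\phi+e_i$, with $E|e_i|^21_\Omega\le C/N$. Since $\|(x-W)^{-1}\|\le C/\sqrt c$, the average $m=d^{-1}\mathrm{tr}(x-W)^{-1}$ satisfies $m(x-\phi)=1+O_P(d^{-1/2})$. Substituting $\phi=1-c+cxm$ yields
$$(\phi-1-\sqrt c/z)(\phi-1-\sqrt c\,z)=O_P(c/\sqrt d).$$
By (F2), $\phi=1+\sqrt c\,(1/z+o_P(1))$. The second factor therefore has modulus at least $\delta\sqrt c$ with probability tending to one, so the first is $O_P(N^{-1/2})$. Thus
$$\Xi(z)=\sqrt c\,(1+\sqrt c/z)\,\mathrm{diag}(h_i-z)+O_P(k/\sqrt N).\tag{5}$$

For real $z>1$, additivity of inertia shows that the number of $\ell_i>x(z)$ is the number of positive eigenvalues of $\Xi(z)$. For $z<-1$, the number of $\ell_i<x(z)$ is the number of negative ones. Apply (5) at $z=h_i\pm Mk/\sqrt d$ with $M$ large, and at $z=\pm(1+2\epsilon)$. Since $k/\sqrt d\to0$ and $|x'(z)|\le\sqrt c$ at these points, (a) follows.

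For (b), we have $\mathrm{tr}\,S=\sum e^{\theta_i}+O_P(\sqrt c)$, and (4) gives $\ell_i=e^{\theta_i}+O_P(\sqrt c)$ for $i\le q$. Subtracting gives $(d-q)s=d-q+O_P(k\sqrt c)$.

For (c), choose $z_0>1$ below the limits of $h_1,\dots,h_{k_0}$. On $\Omega$ the off-diagonal block of $W$ has norm $O(\sqrt c)$, so $\|\Xi'(z)\|\le C\sqrt c$ on the circle $|z|=z_0$. The error in (5) is therefore $o_P(\sqrt c)$ uniformly on this circle. Dividing $\det\Xi$ by its value for $\tau=0$ gives, uniformly,
$$\frac{\det(S-x(z))}{\det(W-x(z))}=(1+o_P(1))\prod_{i\le k}(1-h_i/z).$$
By (a), with probability tending to one the image of the circle encloses all the $\kappa_i$ and exactly those $\ell_i$ with $i>k_0$. Integrate $z^j+z^{-j}$ against the logarithmic derivative of both sides. The factor $1-h_i/z$ contributes $h_i^j$ if $|h_i|<z_0$ and $-h_i^{-j}$ otherwise. Integration by parts shows that the error factor contributes $o_P(1)$. ∎

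### 3.3 Localization of the integral

Put $h_i^0=(\lambda_i-1)/\sqrt c$ and $\psi_i=x(h_i^0)=\lambda_i+c\lambda_i/(\lambda_i-1)$ for $i\le q$. Put $\psi_i=1$ for $i>q$. For a constant $A$, let $G\in\mathcal F$ be the event
$$\max_{i\le q}\Big|\frac{\ell_i}s-\psi_i\Big|\le\frac A{\sqrt N},\qquad\max_{i>q}\Big|y\Big(\frac{\ell_i}s\Big)\Big|\le2+2d^{-1/4},\qquad\frac{d^2\,\mathrm{tr}\,S^2}{(\mathrm{tr}\,S)^2}\le d(1+c)+A.$$

For any covariance $\Delta$ of bounded norm,
$$E\,\mathrm{tr}\,S^2=(1+1/N)\,\mathrm{tr}\,\Delta^2+(\mathrm{tr}\,\Delta)^2/N,\qquad\mathrm{Var}\,\mathrm{tr}\,S+\mathrm{Var}\,\mathrm{tr}\,S^2\le C,\tag{6}$$
where the variance bound comes from the Gaussian Poincaré inequality. Under the true law, $\kappa_d\le\ell_i\le\kappa_1$ for $i>q$. With Lemma 1(a,b) and (6), this shows that $\liminf P_{a^0}(G)\to1$ as $A\to\infty$. We now fix $A$, and constants may depend on it.

When $k=q+r$, we write $\tau=(a,b)$ after a permutation, where $a_1\ge\dots\ge a_q\ge\max b_i$. We use the coordinates
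$$a=a^0+u/\sqrt N,\qquad b_i=\ln(1+\sqrt c\,h_i),\quad i\le r.\tag{7}$$

**Lemma 2:** *(a) For $k<q$, $E[I_k1_G]\le e^{-\delta N}$.*

*(b) Uniformly in $0\le r<d-q$, $N^{q/2}E[I_{q+r}1_G]\le C^{r+1}c^{r/2}$. If $\gamma>0$, the same quantity is also at most $C^{r+1}r^{-r/4}+e^{-d/2}$.*

*(c) Fix $r$ and put $k=q+r$. There is a permutation invariant set $B_k$ with $\int_{B_k^c}P_\tau(G)\,d\tau=o(N^{-q/2}c^{r/2})$. On $B_k$ we have $|b_i|\le C\sqrt c$ and $P_\tau(G)\le Ce^{-\delta|u|^2}$. Moreover, $1_{B_k}P_\tau(G)\to0$ for each fixed $(u,h)$ with $\max|h_i|>1$.*

**Proof:** On $G$,
$$|\ln(\ell_i/\ell_j)-\ln(\psi_i/\psi_j)|\le C\sqrt c\quad\text{for all }i,j.\tag{8}$$
By (4), it follows that $|\theta_i-\theta_j-\ln(\psi_i/\psi_j)|\le\omega+C\sqrt c$. Some $\theta_j$ is zero, so each coordinate of $\tau$ lies within $\omega+C\sqrt c$ of one of $(q+1)^2$ given numbers. For any event $H$ determined by $X$, Fubini's theorem, the Cauchy–Schwarz inequality and (2) give
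$$\int P(G\text{ holds for }\Delta_\tau^{1/2}W\Delta_\tau^{1/2},\ H)\,d\tau\le(C\sqrt c)^kP(H)^{1/2}.\tag{9}$$

*Case $k<q$.* Interlacing gives $\ell_q\le\kappa_1$ and $(d-q)s\ge\mathrm{tr}\,W-2q\kappa_1$. Since $\lim\psi_q>(1+\sqrt\gamma)^2$, the event $G$ forces either $\kappa_1>(1+\sqrt\gamma)^2+\delta$ or $\mathrm{tr}\,W<(1-\delta)d$. Both events have probability exponentially small in $N$, so (9) proves (a).

*Case $k\ge q$.* The case $k=0$ is trivial. Otherwise let
$$B_k=\{\tau:\ |\theta_i-\theta_j-\ln(\psi_i/\psi_j)|\le K\sqrt c\ \text{ for all }i,j\}.$$
Outside $B_k$, the event $G$ forces $\omega>(K-C)\sqrt c$. By (2) and (9), one large constant $K$ gives, for all $k<d$,
$$N^{q/2}\int_{B_k^c}P_\tau(G)\,d\tau\le N^{q/2}e^{-d}c^{k/2}\le e^{-d/2}c^{r/2}.\tag{10}$$
The set $B_k$ lies in $[-C,C]^k$ and has volume at most $(C\sqrt c)^k$. We prove two bounds on it.

First, rescale $\Delta_\tau$ to a matrix $\bar\Delta$ of trace $d$. This does not affect $G$. Put $V=\mathrm{tr}(\bar\Delta-I)^2$. Since the entries of $\bar\Delta$ are bounded above and below,
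$$\delta\Big(|\tau|^2-\frac1d\big(\textstyle\sum\tau_i\big)^2\Big)\le V\le Cd.\tag{11}$$
By (6), the mean of $\mathrm{tr}\,S^2$ under $\bar\Delta$ is at least $d(1+c)+V$. For a small constant $\delta_1$, the last condition in $G$ therefore implies that either $\mathrm{tr}\,S>d+\delta_1V$, or $\mathrm{tr}\,S^2$ falls at least $V/2-A$ below its mean. Bernstein's inequality bounds the first event. Since $\mathrm{tr}\,S^2$ is convex in $X$, (F4) and (6) bound the second. Hence
$$P_\tau(G)\le Ce^{-\delta V^2}.\tag{12}$$

Second, suppose that $k\le\ln d$. Some $\theta_j$ with $j>q$ is zero, so all such $\theta_j$, and all $b_i$, are $O(\sqrt c)$. By Lemma 1(b), the median of $s$ is $1+O(k/\sqrt N)$. Choose $\epsilon$ with $h_q^0\ge1+3\epsilon$. For $i\le q$, Lemma 1(a) gives
$$|\operatorname{med}\ell_i-\psi_i|\ge\delta|a_i-a_i^0|-Ck/\sqrt N.$$
Indeed, if $e^{a_i}\ge1+(1+\epsilon)\sqrt c$, this follows from $x'(z)\ge\delta\sqrt c$ on $[1+\epsilon,\infty)$. Otherwise $\operatorname{med}\ell_i\le x(1+2\epsilon)\le\psi_q-\delta$, while $a_i$ is bounded.

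Both $\sqrt{\ell_i}$ and $\sqrt s$ are $C/\sqrt N$-Lipschitz functions of $X$. On $G$, one of them must differ from its median by at least $\delta|a_i-a_i^0|-Ck/\sqrt N$. Gaussian concentration gives
$$P_\tau(G)\le C\exp\{-\delta(|u|-Ck)_+^2\}.\tag{13}$$

We now integrate over $B_k$. For $k\le\ln d$, (13) bounds the integral by $k^q(Ck/\sqrt N)^q(C\sqrt c)^r$. For $k>\ln d$ the volume bound suffices, because $N^{q/2}c^{k/2}=d^{q/2}c^{r/2}\le C^kc^{r/2}$. With (10), this proves the first half of (b).

For the second half, we use
$$\int_{\mathbb R^r}e^{-\delta|b|^4}db=\frac{\pi^{r/2}\,\Gamma(1+r/4)}{\delta^{r/4}\,\Gamma(1+r/2)}\le C^rr^{-r/4}.$$
If $k\le\ln d$, then (11) gives $V\ge\delta|b|^2$, and we integrate the geometric mean of (12) and (13). If $k>\ln d$, then $V\ge\delta|\tau_\perp|^2$, where $\tau_\perp$ is the part of $\tau$ orthogonal to $(1,\dots,1)$. The remaining coordinate ranges over a length $C\sqrt k$, so (12) integrates to at most $C^kk^{-k/4}$. Here $N^{q/2}\le C^k$ because $\gamma>0$. This proves (b).

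Part (c) follows from (10) and (13), apart from its last assertion. If $\max|h_i|>1$, Lemma 1(a,b) shows that $y(\ell_{q+1}/s)$ or $y(\ell_d/s)$ converges in probability to a number $h_i+1/h_i$ outside $[-2,2]$. This violates the second condition in $G$. ∎

### 3.4 The likelihood ratio of the superfluous components

Define the $\mathcal F$-measurable statistics
$$\hat\xi_j=\frac1{\sqrt{2j}}\Big(\sum_{i>q}T_j(y(\ell_i/s))+\sum_{i\le q}(h_i^0)^{-j}-\beta_j\Big),\qquad j\ge2,$$
and put
$$g_J(h,\xi)=\min\Big\{J,\ \exp\sum_{j=2}^J\Big(\mu_j\xi_j-\frac{\mu_j^2}2\Big)\Big\},\qquad\eta_J(h)=e^{\mu_1^2/2}\,\|\Lambda(h)-g_J(h,\xi)\|_{L^2}.$$
As $J\to\infty$, $\eta_J\to0$ pointwise, and boundedly on compact subsets of $(-1,1)^r$.

**Lemma 3:** *Fix $r$, $u$ and $h\in(-1,1)^r$ in (7). Under $P_a$, the $\hat\xi_j$ converge jointly in distribution to the $\xi_j$, and*
$$\limsup_{N\to\infty}E\,\big|L_{(a,b)}-L_a\,g_J(h,\hat\xi)\big|\le\eta_J(h).$$

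We compute the likelihood ratio of an observer who knows the true axes, and then show that this knowledge is not needed. The identification of a likelihood ratio through its second moment follows Janson [16], whose method was applied to spiked matrices in [17].

**Proof:** Put $n=d-q$ and $\Theta=\sqrt c\,\mathrm{diag}(h)$. Let $\tilde P$ be the law of the data with covariance $\mathrm{diag}(e^a)\oplus(I_n+U\Theta U^T)$, mixed over a uniform $n\times r$ orthonormal frame $U$. Put $R=d\tilde P/dP_a$. Since $\tilde P=P_{(a,b)}$ on $\mathcal F$,
$$E_a[R\,|\,\mathcal F]=L_{(a,b)}/L_a.\tag{14}$$

Gaussian integration gives
$$E_aR^2=E\det(I-\Theta O\Theta O^T)^{-N/2},$$
where $O$ is an $r\times r$ corner of a Haar orthogonal matrix of order $n$. Its density is proportional to $\det(I-O^TO)^{(n-2r-1)/2}$ on $\|O\|<1$ [18].

Hölder's inequality gives $|\mathrm{tr}(\Theta O\Theta O^T)^j|\le\|\Theta\|^{2j}\,\mathrm{tr}(O^TO)^j$. Expanding the logarithm and using $\|\Theta\|<1$, we get
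$$\det(I-\Theta O\Theta O^T)\ge\det(I-O^TO)^{\|\Theta\|^2}.$$
Since $N\|\Theta\|^2=d\max h_i^2$, the integrand times the unnormalized density is at most $e^{-\delta n\,\mathrm{tr}\,O^TO}$. After the substitution $O=Y/\sqrt n$, dominated convergence gives
$$E_aR^2\to\prod_{i,l}(1-h_ih_l)^{-1/2}=\exp\sum_{j\ge1}\mu_j^2=E\mathcal L^2,$$
where $\mathcal L=e^{\mu_1\xi_1-\mu_1^2/2}\Lambda(h)$.

Let $\zeta_j$ be the statistics of (F3), computed from $\Delta_a^{-1/2}S\Delta_a^{-1/2}$. Under $P_a$ they converge to $\xi_j$. Under $\tilde P$ they converge to $\xi_j+\mu_j$, by Lemma 1(c) with $k_0=0$. Expanding the square, we obtain
$$E_a(R-f(\zeta))^2\to E(\mathcal L-f(\xi))^2\tag{15}$$
for every bounded continuous function $f$ of finitely many coordinates.

Next we show that $\hat\xi_j=\zeta_j+o_P(1)$ under $P_a$ for $j\ge2$. With $s$ replaced by 1, this is Lemma 1(c) with $k_0=q$. By Lemma 1(b), $y(\ell_i/s)=y(\ell_i)+\alpha\ell_i/d$ with $\alpha=O_P(1)$. Restoring $s$ therefore changes the sum in $\hat\xi_j$ by
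$$\frac\alpha d\sum_{i>q}\ell_i\,T_j'(y(\ell_i))+O_P(1/d).$$
This is $o_P(1)$ by (F2) and interlacing, which proves the first assertion.

It remains to remove $\zeta_1$. Let $R_0$ be the likelihood ratio, with respect to $P_a$, of the covariance $(1+\mu_1\sqrt{2/(Nd)})\,\Delta_a$. Taylor's formula gives $\ln R_0=\mu_1\zeta_1-\mu_1^2/2+o_P(1)$. Both $R_0$ and its limit have mean one, so $R_0$ is uniformly integrable. Apply (15) with $f=\min\{M,e^{\mu_1\xi_1-\mu_1^2/2}\}\,g_J$ and let $M\to\infty$. This yields
$$\limsup E_a|R-R_0\,g_J(h,\hat\xi)|\le\eta_J(h).$$
Rescaling the covariance does not change the law of the eigenvalue ratios, so $E_a[R_0|\mathcal F]=1$. Conditioning on $\mathcal F$ and using (14) finishes the proof. ∎

### 3.5 Proofs of the theorem and the corollary

**Proof of the theorem:** We first bound the evidence from below. Fix $k\ge q$ and take $\tau$ in the cube $(a^0,0)+[0,N^{-1/2}]^k$. The Kullback–Leibler divergence from $P_{a^0}$ to $P_\tau$ is bounded, and it decreases on restriction to $\mathcal F$. Also $E(\ln L_\tau)_+\le EL_\tau=1$. Hence $E|\ln L_\tau|\le C$, and Jensen's inequality on the cube gives
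$$1/(N^{k/2}I_k)=O_P(1).\tag{16}$$

Fix $r$. By symmetry, $I_{q+r}$ is $(q+r)!/r!$ times the contribution of the region $a_1\ge\dots\ge a_q\ge\max b_i$. Let $H_\epsilon=[-1+\epsilon,1-\epsilon]^r$, and put
$$\tilde I=\frac{q!}{2^q}\int_{a_1\ge\dots\ge a_q,\ |u|\le M}L_a\,da,\qquad\hat Z_r=\int_{H_\epsilon}g_J(h,\hat\xi)\,\nu_c^{\otimes r}(dh),$$
with $\hat Z_0=1$.

On $\{|u|\le M,\ h\in H_\epsilon\}$ we apply Lemma 3. Its left side is at most $1+J$, so the limit superior may be taken inside the integral. Elsewhere we use (3), Lemma 2(c) and dominated convergence. Since $\rho_c\asymp\sqrt c$,
$$\limsup N^{q/2}E\Big[1_G\Big|\frac{I_{q+r}}{\binom{q+r}r\rho_c^r}-\tilde I\hat Z_r\Big|\Big]\le Ce^{-\delta M^2}+C\epsilon+CM^q\int_{H_\epsilon}\eta_J(h)\,dh.\tag{17}$$
Here $C$ and $\delta$ do not depend on $M$, $\epsilon$ or $J$.

By Lemma 3, the $\hat Z_r$ converge jointly in distribution to $\int_{H_\epsilon}g_J(h,\xi)\,\nu_\gamma^{\otimes r}(dh)$. These limits approach $Z_r$ in $L^1$ as $J\to\infty$ and $\epsilon\to0$. Choose $A$ large, then $M$ large and $\epsilon$ small, then $J$ large. Applying (17) for $r$ and for $0$, together with (16) for $k=q$, proves (i).

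By Lemma 2(a) and (16),
$$\sum_{k<q}I_k/I_q=O_P(N^{q/2}e^{-\delta N}).$$
If $\gamma=0$, Lemma 2(b) gives $\sum_{r\ge2}I_{q+r}/I_q=O_P(c)$. Since $\rho_c\sim\sqrt c$, part (ii) follows from (i).

If $\gamma>0$, Lemma 2(b) gives
$$\limsup N^{q/2}E\Big[1_G\sum_{r>r_0}I_{q+r}\Big]\le\sum_{r>r_0}C^{r+1}r^{-r/4},$$
which tends to zero as $r_0\to\infty$. With (i) and (16), this makes $(I_{q+r}/I_q)_{r\ge0}$ tight in $\ell^1$ and identifies its limit as $(\pi_r)$. Normalizing gives (iii). ∎

**Proof of the corollary:** By passing to subsequences, we may assume either that $d$ is constant, or that $d\to\infty$ and $c\to\gamma\le\gamma_0$.

Suppose that $d$ is constant. Let $G$ now be the event (8). By (2) and (4), its probability is as close to one as desired when the constant in (8) is large. The proofs of (9) and (16) still apply. They show that $\ln(N^{k/2}I_k)=O_P(1)$ for every $k\ge q$. For $k<q$ we have $\theta_q=\theta_{q+1}=0$, since $d>2q$. Then $G$ forces $\omega\ge\frac12\ln\lambda_q$, so $E[I_k1_G]$ is exponentially small by (2) and (9). The expansion and consistency follow.

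Suppose that $d\to\infty$. Part (i) of the theorem gives the expansion, and part (ii) gives consistency when $\gamma=0$. When $\gamma>0$,
$$\liminf P\big(p(q+1|D)>p(q|D)\big)\ge P\big((q+1)\rho_\gamma Z_1>1\big).$$
The right side is positive, because $Z_1\to\infty$ as $\xi_2\to\infty$ with the other $\xi_j$ fixed. ∎

**Remark:** The corollary does not depend on the prior for the $\tau_i$ being improper. Multiply that prior by $\prod_iw(\tau_i)$, where $w$ is fixed and bounded. Assume that $w$ is continuous and positive, either on $\mathbb R$, or on $[0,\infty)$ with $w=0$ elsewhere. The second choice imposes the constraint $\sigma_i\ge\sigma_d$ of [1].

The upper bounds then gain a factor $C^k$, which is absorbed in Lemma 2 after enlarging $K$. The bound (16) is unchanged. In (17), the factors $w(a_i)$ converge to positive constants that cancel in the posterior odds, and $\nu_\gamma(dh)$ is multiplied by $\lim w(\ln(1+\sqrt c\,h))$. The corollary therefore holds for all these priors.

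## 4. NUMERICAL EXAMPLE

Table 1 compares the leading terms of the price of one superfluous component for $N=1000$ and $q=0$. The entries are evaluations of asymptotic formulas, not simulation results. The second row refers to a different prior, so it does not conflict with the last.

Table 1: Price of one superfluous component.

| $d$ | 10 | 100 | 500 | 900 |
|---|---|---|---|---|
| BIC [3]: $d\ln N$ | 69 | 691 | 3454 | 6217 |
| Smooth prior on loadings [5]: $\frac d2\ln N$ | 35 | 345 | 1727 | 3108 |
| Fixed axes [2]: $\ln N$ | 6.91 | 6.91 | 6.91 | 6.91 |
| Unknown axes: $-2\ln\operatorname{artanh}\sqrt{d/N}$ | 4.60 | 2.23 | 0.25 | −1.20 |

The last row changes sign at $d/N=\tanh^21\approx0.58$. Its random correction is $-2\ln Z_1$. For $\gamma=0$,
$$\mathrm{Var}\,Z_1=\frac14\int_{-1}^1\!\int_{-1}^1\frac{e^{-hh'/2}}{\sqrt{1-hh'}}\,dh\,dh'-1\approx0.04.$$
In that regime the odds in favour of one extra component are $(q+1)\sqrt{d/N}$ times a factor whose limit has mean one and standard deviation about 0.2.

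## 5. CONCLUSION

We have determined what becomes of the evidence of [2] when it is averaged over the unknown principal axes. The results cover Gaussian data with a fixed number of detectable components and $\limsup d/N<1$. The price $\ln N$ of ICPPA is correct in fixed dimension, and in general it becomes $\ln(N/d)$.

The reason is that a superfluous component is charged only for the prior probability that its variance lies in the undetectable range. Ignorance of its direction widens that range from order $N^{-1/2}$ to $\sqrt{d/N}$. When $d$ is proportional to $N$, the range no longer shrinks and the posterior remains spread over the orders $k\ge q$. The cases of growing $q$, of true components at the detection threshold, and of $d/N\to1$ are not treated here.
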